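# The optimal exponent in the two-to-infinity Davis–Kahan theorem and the stability of perfect clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two kinds of deterministic bounds are known for the two-to-infinity distance between the leading eigenvectors $U$ of a low-rank matrix and their perturbed version $\widehat U$. If the absolute row sums of the error are small, the distance is at most of order $\epsilon_U=\|U\|_{2,\infty}$. If only its spectral norm is small, the known bounds do not tend to zero with $\epsilon_U$. This paper determines what happens in between. Let the spectral norm and the largest absolute row sum of the error, relative to the signal, be at most $a<1/2$ and $b>a$. The worst possible distance has order $\epsilon_U$ if $a+b<1$, order $\epsilon_U\log(1/\epsilon_U)$ if $a+b=1$, and order
$$\epsilon_U^{\gamma}\,[\log(1/\epsilon_U)]^{-(1-\gamma)/2},\qquad \gamma=\frac{\operatorname{arccosh}(1/a-1)}{\operatorname{arccosh}(b/a)},$$
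if $a+b>1$. The proof rests on a resolvent inequality for symmetric matrices that goes beyond Riesz–Thorin interpolation. We also find, up to a constant factor, how many edges per node must be changed to destroy perfect spectral clustering in a two-block stochastic block model. If $\theta$ is the ratio of the two population eigenvalues, adding a matching inside one community is enough up to average degree of order $\exp\sqrt{\log(1/\theta)\log n}$, and not beyond it.

## I. Introduction

### A. Problem formulation and overview of the results

Spectral clustering assigns a label to each row of a matrix of eigenvectors, so a guarantee that every label is correct requires control of every row. Let $Y=U\Lambda U^T\in\mathbb R^{n\times n}$ be symmetric of rank $r$, with eigenvalues $|\lambda_1|\ge\dots\ge|\lambda_r|>0$. Let $\widehat Y=Y+\mathcal E$ with $\mathcal E$ symmetric, and let $\widehat U$ hold orthonormal eigenvectors for the $r$ eigenvalues of $\widehat Y$ of largest modulus. The bases are aligned by $W_U=W_1W_2^T$, where $U^T\widehat U=W_1D_UW_2^T$ is an SVD. Following Pensky [1], write $\|B\|_{q,\infty}=\max_i\|B(i,:)\|_q$ and
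$$\epsilon_U=\|U\|_{2,\infty},\quad \Delta_0=\frac{\|\mathcal E\|}{|\lambda_r|},\quad \Delta_{q,\infty}=\frac{\|\mathcal E\|_{q,\infty}}{|\lambda_r|},\quad \Delta_{\mathcal EU}=\frac{\|\mathcal EU\|_{2,\infty}}{|\lambda_r|}.$$

The Davis–Kahan theorem [2] bounds $\|\widehat U-UW_U\|$ by a multiple of $\Delta_0$. Its deterministic row-wise versions take two forms:
$$\|\widehat U-UW_U\|_{2,\infty}\le C\,\epsilon_U\Delta_{1,\infty}\qquad\text{if }\Delta_{1,\infty}\le 1/4,\tag{1}$$
$$\|\widehat U-UW_U\|_{2,\infty}\le C\,(\Delta_0\epsilon_U+\Delta_{\mathcal EU}+\Delta_0\Delta_{2,\infty})\qquad\text{if }\Delta_0\le1/4.\tag{2}$$
The first is due to Cape, Tang and Priebe [3], who improved a result of [4]. The second is Theorem 2 of [1]; see also [5].

The condition in (1) fails even for sparse random networks. The bound (2) applies much more widely, but its last term does not improve when $U$ becomes less coherent. The usual remedy is to assume that the errors have some independence [1], [6], [7]. We ask a different question: *how much of the incoherence of $U$ must pass to $\widehat U$ when $\Delta_{1,\infty}$ is bounded but not small?*

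The paper contains the following results.

1. The term $\Delta_0\Delta_{2,\infty}$ in (2) can be replaced by a weighted geometric mean of itself and $\Delta_{1,\infty}\Delta_{\mathcal EU}$, with an explicit weight (Theorem 1). A similar bound holds for singular vectors (Theorem 3).
2. The weight is optimal. Theorem 2 gives the exact order of the worst-case error, including its logarithmic factor.
3. In the two-block stochastic block model with average degree $d$ and second eigenvalue $\theta d$, the number of changes per node that destroys perfect spectral clustering has order $\max(1,d\,\theta^{\log n/\log d})$ (Theorem 4).
4. Spectral clustering is perfect on *every* network whose spectrum and degrees concentrate like those of a block model, once $d$ is slightly above $\exp\sqrt{2\log(1/\theta)\log n}$. The constant 2 is optimal (Proposition 1 and Corollary 1). For the same conclusion, (2) needs $d\gg\sqrt n$.

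Sections II and III treat symmetric and rectangular matrices. Section IV is about clustering, Section V discusses related work, and Section VI contains all proofs.

### B. Notations

The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the spectral norm of a matrix. The norm $\|\cdot\|_{1,\infty}$ is submultiplicative, and $\|B_1B_2\|_{2,\infty}\le\|B_1\|_{1,\infty}\|B_2\|_{2,\infty}$. For symmetric $B$ one has $\|B\|\le\|B\|_{1,\infty}\le\sqrt n\|B\|$. Since $1-\cos\vartheta\le\sin^2\vartheta$ for each principal angle $\vartheta$,
$$\|U^T\widehat U-W_U\|\le\|(I-UU^T)\widehat U\|^2.\tag{3}$$
Positive constants $c,C$ may change from line to line and depend only on the parameters declared fixed. We write $x\asymp y$ if $cy\le x\le Cy$. "With high probability" means with probability tending to one as $n\to\infty$.

## II. The optimal two-to-infinity bound: symmetric case

For $0<a\le b$ and $0\le t\le1$, define
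$$R_t(a,b)=a\cosh\big(t\operatorname{arccosh}(b/a)\big).$$
This quantity increases from $a$ to $b$ as $t$ goes from 0 to 1. By log-convexity of $\cosh$, it is strictly smaller than $a^{1-t}b^t$ when $a<b$ and $0<t<1$. Our main tool is the following dimension-free inequality.

**Lemma 1.** *Let $\mathcal E$ be real symmetric with $\|\mathcal E\|\le a$ and $\|\mathcal E\|_{1,\infty}\le b$, where $0<a\le b$. Let $0<t<1$, and let $\zeta\in\mathbb R$ satisfy $|\zeta|>a$ and $|\zeta|\ge R_t(a,b)$. Then, for all $x,y\in\mathbb R^n$,*
$$|y^T(\zeta I-\mathcal E)^{-1}x|\le\frac{5\,(\|y\|_1\|x\|_\infty)^t\,(\|y\|\,\|x\|)^{1-t}}{t(1-t)(|\zeta|-a)}.\tag{4}$$

The Riesz–Thorin theorem bounds the norm of $\mathcal E$ on $\ell_p$, $p=2/(1+t)$, by $a^{1-t}b^t$. It therefore gives an inequality like (4) for $|\zeta|>a^{1-t}b^t$. That norm bound cannot be improved, since a star graph attains it. The proof of Lemma 1 shows that the real numerical radius of $\mathcal E$ on $\ell_p$ is nevertheless at most $R_t(a,b)$, and it keeps a remainder term that covers the endpoint $|\zeta|=R_t(a,b)$.

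**Theorem 1.** *Let $0<\Delta_0<1/2$, and let $t\in(0,1)$ satisfy $R_t(\Delta_0,\Delta_{1,\infty})\le1-\Delta_0$. Then*
$$\|\widehat U-UW_U\|_{2,\infty}\le4\Delta_0\epsilon_U+4\Delta_{\mathcal EU}+\frac{20\sqrt r\,(\Delta_{1,\infty}\Delta_{\mathcal EU})^t(\Delta_0\Delta_{2,\infty})^{1-t}}{t(1-t)(1-2\Delta_0)}.\tag{5}$$

At $t=0$ and $t=1$, the geometric mean in (5) corresponds to (2) and (1), respectively. Some positive $t$ is always admissible, and $\Delta_{\mathcal EU}\le\epsilon_U\Delta_{1,\infty}$. Hence the error tends to zero with $\epsilon_U$ for every fixed value of $\Delta_{1,\infty}$.

The next theorem shows that the range of $t$ cannot be enlarged. Fix $r\ge1$, $0<a<1/2$ and $b>a$. For $0<\epsilon<\delta\le1$, let $\mathcal D(\epsilon,\delta)$ be the supremum of $\|\widehat U-UW_U\|_{2,\infty}$ over all $n$, all $Y$ of rank $r$ and all $\mathcal E$ such that
$$\epsilon_U\le\epsilon,\qquad\Delta_0\le a,\qquad\Delta_{1,\infty}\le b,\qquad\Delta_{2,\infty}\le\delta.\tag{6}$$
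The last constraint is void when $\delta=1$.

**Theorem 2.** *Let $L=\log(\delta/\epsilon)$ and $\gamma=\operatorname{arccosh}(1/a-1)/\operatorname{arccosh}(b/a)$. If $L$ exceeds a constant depending on $a$ and $b$, then*
$$\mathcal D(\epsilon,\delta)\asymp\begin{cases}\epsilon,&a+b<1,\\ \epsilon L,&a+b=1,\\ \epsilon^\gamma\big(\delta/\sqrt L\big)^{1-\gamma},&a+b>1.\end{cases}\tag{7}$$
*The same holds if $W_U$ is replaced by the orthogonal matrix that minimizes the two-to-infinity distance.*

The extremal errors are weighted versions of a regular tree. Small entries of $U$ on the many distant levels add up at the root.

**Remark 1.** In the discussion after Theorem 2 of [1], the bound $7\epsilon_U\Delta_{1,\infty}$ is stated under the condition $\Delta_0\le1/4$ alone. By (7), it does not hold in that generality with any constant. For $a=1/4$ and $b=1$, the correct exponent of $\epsilon_U$ is $\gamma\approx0.854$. The numbered theorems of [1] do not rely on that bound.

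## III. The two-to-infinity bound: non-symmetric case

Let $X=UDV^T\in\mathbb R^{n\times m}$ have rank $r$ and smallest nonzero singular value $d_r$. Let $\widehat U$ hold the $r$ leading left singular vectors of $\widehat X=X+\Xi$. Denote
$$\widetilde\Delta_0=\frac{\|\Xi\|}{d_r},\quad\widetilde\Delta_{q,\infty}=\frac{\|\Xi\|_{q,\infty}}{d_r},\quad\widetilde\Delta_V=\frac{\|\Xi V\|_{2,\infty}}{d_r},\quad\widetilde\Delta_U=\frac{\|\Xi^TU\|_{2,\infty}}{d_r}.$$
A plain Hermitian dilation would make the exponent depend on the larger of the row and column sums of $|\Xi|$. Their geometric mean is enough, which matters when $n$ and $m$ are very different.

**Theorem 3.** *Let $b=d_r^{-1}(\|\Xi\|_{1,\infty}\|\Xi^T\|_{1,\infty})^{1/2}$. If $0<\widetilde\Delta_0<1/2$ and $t\in(0,1)$ satisfies $R_t(\widetilde\Delta_0,b)\le1-\widetilde\Delta_0$, then*
$$\|\widehat U-UW_U\|_{2,\infty}\le4\widetilde\Delta_0\epsilon_U+4\widetilde\Delta_V+\frac{30\sqrt r\,(b\widetilde\Delta_V+\widetilde\Delta_{1,\infty}\widetilde\Delta_U)^t(\widetilde\Delta_0\widetilde\Delta_{2,\infty})^{1-t}}{t(1-t)(1-2\widetilde\Delta_0)}.$$

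## IV. Perfect spectral clustering and its stability in networks

A sparse random network contains large trees, so the mechanism behind Theorem 2 is already present in it. Suppose that the degrees are about $d$ and the informative eigenvalue is $\theta d$. An error shared by the nodes at distance $k$ from a given node is then multiplied by $\theta^{-k}$, and $k$ can be nearly as large as $\log n/\log d$. Throughout this section $\theta\in(0,1)$ is fixed, $1<d\le n$, and
$$\ell=\log n/\log d,\qquad\bar s=d\,\theta^{\ell}.$$

### A. Sufficient conditions without probabilistic assumptions

Let $Z\in\{0,1\}^{n\times r}$ be a clustering matrix, and let $P=ZQZ^T$ be symmetric of rank $r$. Let $A$ be any symmetric matrix with nonnegative entries. Denote the $r$ leading eigenvectors of $P$ and $A$ by $U$ and $\widehat U$.

**Proposition 1.** *Fix $K\ge1$. Suppose that all communities have at least $n/K$ nodes, $\|P\|_{1,\infty}\le d$, $|\lambda_r(P)|\ge\theta d$, and*
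$$\|A-P\|\le K\sqrt d,\qquad\max_{i,k}|[(A-P)Z](i,k)|\le s.\tag{8}$$
*There are $c,C$, depending only on $\theta$ and $K$, such that $1\le s\le c\bar s$ implies*
$$\|\widehat U-UW_U\|_{2,\infty}\le\frac{Cs}{\bar s\sqrt n}.\tag{9}$$

The rows of $U$ coincide within a community and are otherwise at least $\sqrt{2/n}$ apart. Thus $s=o(\bar s)$ gives the row-wise accuracy required for perfect clustering in [1, Lemma 3].

Call a network *$K$-pseudo-random* if (8) holds with $s=K\sqrt{d\log n}$. The definition involves only the spectral norm and the number of neighbors of each node in each community. It allows arbitrary dependence between edges. For such networks the last term in (2) can have order $1/d$, which is $o(n^{-1/2})$ only if $d\gg\sqrt n$.

### B. The breakdown point in the stochastic block model

Let $z\in\{\pm1\}^n$ have equally many entries of each sign, and put $P(i,j)=(1+\theta z_iz_j)d/n$. The nonzero eigenvalues of $P$ are $d$ and $\theta d$. Let $A$ be symmetric with independent entries $A(i,j)\sim\mathrm{Bernoulli}(P(i,j))$, $i\le j$. Assume that
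$$d/\log n\to\infty,\qquad\log d/\log n\to0.\tag{10}$$
The *sign rule* labels the nodes by the signs of the eigenvector for the second largest eigenvalue of the adjacency matrix. It is *perfect* if it returns $z$ or $-z$.

**Theorem 4.** *Under (10), there are $c,C$ depending only on $\theta$ such that both of the following hold with high probability.*

*(a) The sign rule is perfect for every graph obtained from $A$ by adding or deleting at most $c\bar s$ edges at each node.*

*(b) One can add at most $\lceil C\bar s\rceil$ edges at each node, all inside one community, so that the sign rule is not perfect.*

**Corollary 1.** *Assume (10), and let*
$$d_*=\exp\sqrt{\log(1/\theta)\log n},\qquad d_{**}=\exp\sqrt{2\log(1/\theta)\log n}.$$

*(i) If $d\le c\,d_*$, then with high probability some matching, added inside one community, makes the sign rule fail. If $d\ge Cd_*$, then with high probability no change of at most one edge per node does so.*

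*(ii) If $d/(d_{**}\log n)\to\infty$, then for each fixed $K$ and all large $n$ the sign rule is perfect on every $K$-pseudo-random network. If $d\le d_{**}$, then for some $K=K(\theta)$ and all large $n$ it fails on some $K$-pseudo-random network.*

In particular, one helpful edge per node is enough to destroy perfect clustering at every polylogarithmic degree $d\gg\log n$.

## V. Comparison with earlier results

The closest results are (1) and (2), together with their counterparts in Damle and Sun [5, Corollary 3.3 and Theorem 3.1]. Those authors show by example that a term of the type $\Delta_0\Delta_{2,\infty}$ cannot simply be dropped. Theorems 1 and 2 say how far it can be reduced for given row sums. Unlike [1] and [5], we consider only signals of exact rank $r$, and we have not optimized the dependence on $r$.

Eldridge, Belkin and Wang [8] bound entrywise errors by a Neumann series. Estimating each of its terms by the better of the spectral and row-sum norms gives the Riesz–Thorin exponent $\log(1/a-1)/\log(b/a)$. Whenever $a+b>1$, this is strictly smaller than $\gamma$. As $a\uparrow1/2$ with $b>1/2$ fixed, it has order $1-2a$, while $\gamma$ has order $\sqrt{1-2a}$. The logarithm at $a+b=1$ has a precedent in [9], where a loss of $\log n$ is established for inverses of diagonally dominant matrices.

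Two devices in the proof of Lemma 1 are classical. Conjugation by exponential weights goes back to Combes and Thomas [10]. Fourier coefficients of alternating sign are the basis of M. Riesz's proof of Bernstein's inequality [11]. Trees are also extremal in the inequalities of [12] between the entropy and the spectral radius of symmetric random walks. Those inequalities concern nonnegative kernels, whereas Lemma 1 allows arbitrary signs.

The sign rule attains the exact recovery threshold in the unmodified block model [6]. Semidefinite programming tolerates any number of helpful edges [13], and the sensitivity of majority estimators on trees to helpful changes is discussed in [14]. Bhaskara et al. [15] study Laplacian spectral bisection under such changes. For the unnormalized Laplacian they prove robustness to edges planted before sampling, and to deterministic clusters of degree at least of order $\sqrt n$. They also give a counterexample for the normalized Laplacian, in which edge probabilities change by constant factors. Theorem 4 concerns the adjacency matrix and changes made after the graph is seen. We are not aware of earlier work that identifies the budget $\bar s$ or the thresholds $d_*$ and $d_{**}$.

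## VI. Proofs

### A. Proofs of statements in Section II

**Proof of Lemma 1.** Changing the sign of $\mathcal E$ if necessary, assume that $\zeta>a$. Since $R_t(a,b)$ increases to infinity with $b$, we may enlarge $b$ so that
$$b=a\cosh\kappa,\qquad\zeta=a\cosh(t\kappa),\qquad\kappa>0.$$

*Step 1: a decomposition of $\cosh(t\rho)$.* Put
$$\beta=\frac{t\sinh(t\kappa)}{\sinh\kappa},\qquad\phi(\rho)=\cosh(t\rho)-\beta\cosh\rho,\qquad\alpha=\phi(\kappa).$$
Then
$$\alpha a+\beta b=\zeta,\qquad\beta(b-a)=ta\sinh(t\kappa)\tanh(\kappa/2)\ge t(\zeta-a),\tag{P.1}$$
where the inequality follows from $\tanh(\kappa/2)\ge\tanh(t\kappa/2)$.

Let $\psi$ be the continuous $2\kappa$-periodic function that equals $\phi$ on $[-\kappa,\kappa]$. With $\nu_k=\pi k/\kappa$, direct integration gives
$$\psi(\rho)=\sum_{k\in\mathbb Z}(-1)^kc_ke^{\mathrm i\nu_k\rho},\qquad c_k=\frac{t\sinh(t\kappa)}{\kappa}\Big(\frac1{t^2+\nu_k^2}-\frac1{1+\nu_k^2}\Big)>0.\tag{P.2}$$
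Setting $\rho=\kappa$ shows that $\sum_kc_k=\alpha$, so $|\psi|\le\alpha$.

Define the even function $h$ by $\cosh(t\rho)=\psi(\rho)+\beta h(\rho)$. We claim that
$$h(0)=1,\qquad0\le h(\rho)\le\cosh\rho.\tag{P.3}$$
On $[-\kappa,\kappa]$ we have $h=\cosh$. Let $\rho>\kappa$. Then $\psi(\rho)\le\alpha\le\cosh(t\rho)$, so $h(\rho)\ge0$. Moreover,
$$\phi(\rho)-\phi(\rho-2\kappa)=2\sinh(t\kappa)\big[\sinh(t(\rho-\kappa))-t\sinh(\rho-\kappa)\big]\le0.$$
Repeating this until the argument lies in $[-\kappa,\kappa]$ gives $\phi(\rho)\le\psi(\rho)$, which is the upper bound in (P.3).

*Step 2: a weighted quadratic form.* Take any $g\in\mathbb R^n$ and $\tau>0$. There is a unique $f\in\mathbb R^n$ such that
$$g_i=f_ie^{t\rho_i},\qquad\text{where }\rho_i=\log\max(|f_i|,\tau).$$
Put $q_i=f_ie^{-t\rho_i}$ and $v_i=\chi(f_i)$, where $\chi(w)=\operatorname{sign}(w)\min(|w|,(\tau-|w|)_+)$. The function $\chi$ is odd and 1-Lipschitz. By symmetry of $\mathcal E$,
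$$q^T\mathcal Eg=\sum_{i,j}\mathcal E_{ij}f_if_j\cosh(t(\rho_i-\rho_j))=S_1+\beta S_2,$$
where $S_1$ and $S_2$ are the same sums with $\psi(\rho_i-\rho_j)$ and $h(\rho_i-\rho_j)$ in place of the hyperbolic cosine.

By (P.2), $S_1$ is a combination, with coefficients $\pm c_k$, of the values of the Hermitian form of $\mathcal E$ at the vectors $(f_je^{-\mathrm i\nu_k\rho_j})_j$. Hence $S_1\le\alpha a\|f\|^2$.

To bound $S_2$, we show that for all $i,j$ and $\varsigma=\pm1$,
$$f_i^2+f_j^2-2\varsigma f_if_jh(\rho_i-\rho_j)\ge(v_i-\varsigma v_j)^2.\tag{P.4}$$
Up to exchanging $i$ and $j$, there are three cases.

- If $|f_i|,|f_j|\le\tau$, the left side equals $(f_i-\varsigma f_j)^2$, and the properties of $\chi$ apply.
- If $|f_i|,|f_j|\ge\tau$, then $v_i=v_j=0$ and $2|f_if_j|\cosh(\rho_i-\rho_j)=f_i^2+f_j^2$, so (P.3) applies.
- If $|f_j|<\tau<|f_i|$, then $v_i=0$. By (P.3), the left side is at least
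$$f_i^2+f_j^2-|f_j|\Big(\frac{f_i^2}{\tau}+\tau\Big)=(\tau-|f_j|)\Big(\frac{f_i^2}\tau-|f_j|\Big)\ge(\tau-|f_j|)^2\ge v_j^2.$$

Choose $\varsigma$ to be the sign of $\mathcal E_{ij}$, multiply (P.4) by $|\mathcal E_{ij}|/2$, and sum. With $b_i=\sum_j|\mathcal E_{ij}|\le b$, this gives
$$\sum_ib_if_i^2-S_2\ge\sum_ib_iv_i^2-v^T\mathcal Ev.$$
Adding $\sum_i(b-b_i)f_i^2\ge\sum_i(b-b_i)v_i^2$, we obtain $b\|f\|^2-S_2\ge(b-a)\|v\|^2$. Since $q^Tg=\|f\|^2$, it follows from (P.1) that
$$q^T(\zeta I-\mathcal E)g\ge t(\zeta-a)\|v\|^2.\tag{P.5}$$

*Step 3: the entries of the resolvent.* Let $p=2/(1+t)$. Scale $y\ne0$ so that $\|y\|_1^t\|y\|^{1-t}=\zeta-a$, and take $g=(\zeta I-\mathcal E)^{-1}y$. Then $\|g\|\le\|y\|/(\zeta-a)$ and $|q_i|\le|f_i|^{1-t}\le|g_i|^{p-1}$. By Hölder's inequality and the identities $2-p=pt$ and $2(p-1)=p(1-t)$,
$$q^Ty\le\sum_i|y_i|^{2-p}|y_ig_i|^{p-1}\le\|y\|_1^{2-p}(\|y\|\|g\|)^{p-1}\le\zeta-a.$$
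So (P.5) gives $\|v\|^2\le1/t$.

Put $\sigma=\tau^{1+t}/2$. If $|g_i|\le\sigma$, then $|f_i|\le\tau/2$ and $g_i=\tau^tv_i$. Since $\tau$ is arbitrary, for every $\sigma>0$ we have
$$\sum_{|g_i|\le\sigma}g_i^2\le\frac{2\sigma^{2-p}}t,\qquad\sum_{|g_i|>\sigma}|g_i|\le\int_\sigma^\infty\sum_{|g_i|\le w}g_i^2\,\frac{dw}{w^2}\le\frac{4\sigma^{1-p}}{t(1-t)}.$$
Therefore
$$|g^Tx|\le\frac{4\sigma^{1-p}}{t(1-t)}\|x\|_\infty+\sqrt{2/t}\,\sigma^{1-p/2}\|x\|.$$
For $x\neq0$, choose $\sigma^{p/2}=\|x\|_\infty/\|x\|$. Since $\sqrt{2t}(1-t)\le1$, this proves (4). ∎

**Proof of Theorem 1.** Scale so that $|\lambda_r|=1$, and write $\widehat Y\widehat U=\widehat U\widehat\Lambda$. By Weyl's inequality, the diagonal entries of $\widehat\Lambda$ satisfy $|\hat\lambda_k|\ge1-\Delta_0>1/2$. Define
$$M=\Lambda U^T\widehat U\widehat\Lambda^{-1},\qquad G=\widehat U-UM=\mathcal E\widehat U\widehat\Lambda^{-1}.$$
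Then $\|G\|\le2\Delta_0\le1$ and $M=U^T\widehat U-U^TG$, so $\|M\|\le2$. By (3), $\|M-W_U\|\le\|G\|+\|G\|^2\le4\Delta_0$. Since $G\widehat\Lambda=\mathcal EUM+\mathcal EG$,
$$\|\widehat U-UW_U\|_{2,\infty}\le4\Delta_0\epsilon_U+4\Delta_{\mathcal EU}+2\|\mathcal EG\|_{2,\infty}.\tag{P.6}$$

The $k$-th column of $G$ is $(\hat\lambda_kI-\mathcal E)^{-1}x_k$, where $x_k=\mathcal EUM(:,k)$ satisfies $\|x_k\|_\infty\le2\Delta_{\mathcal EU}$ and $\|x_k\|\le2\Delta_0$. Lemma 1, with $y=\mathcal E(:,i)$ and $x=x_k$, bounds each of the $r$ entries in row $i$ of $\mathcal EG$. Substitution into (P.6) gives (5). ∎

**Proof of Theorem 2.** Let $\kappa=\operatorname{arccosh}(b/a)$, so that $a\cosh(\gamma\kappa)=1-a$. The three cases in (7) correspond to $\gamma>1$, $\gamma=1$ and $\gamma<1$.

*Upper bounds.* Scale so that $|\lambda_r|=1$. It suffices to bound $\|\hat u\|_\infty$ for each column $\hat u$ of $\widehat U$. After changing the signs of $Y$ and $\mathcal E$ if needed, its eigenvalue is $\zeta=1-a+\omega$ with $\omega\ge0$. The vector
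$$x_0=\frac{Y\hat u}{1+\omega}=\frac{(\zeta I-\mathcal E)\hat u}{\zeta+a}$$
lies in the range of $U$ and has norm at most 1. Hence $\|x_0\|_\infty\le\epsilon$. If $a+b<1$, this already gives
$$\|\hat u\|_\infty\le\epsilon\,\frac{\zeta+a}{\zeta-b}\le\frac{\epsilon}{1-a-b}.$$

For the other two cases, put $B=aI+\mathcal E$, so that $0\preceq B\preceq2aI$, and put $x=Bx_0$. Then
$$\hat u=x_0+(\zeta I-\mathcal E)^{-1}x,\qquad\|x\|_\infty\le2b\epsilon,\qquad\|x\|\le\|B\hat u\|\le1.$$
We show that $\|x\|$ is small when $\omega$ is small. Let $\nu=\hat u^TB\hat u$, so that $\|B\hat u\|^2\le2a\nu$. The matrix $Y$ has no eigenvalue in $(0,1)$, and therefore $\|Y\hat u\|^2\ge\hat u^TY\hat u$. Substituting $Y\hat u=(1+\omega)\hat u-B\hat u$ gives
$$\omega(1+\omega)\ge\nu(1+2\omega-2a)\ge\nu(1+\omega)(1-2a).$$
Thus $\|x\|^2\le C\bar\omega$, where $\bar\omega=\min(\omega,1)$.

Write $(\zeta I-\mathcal E)^{-1}=\zeta^{-1}[I+\mathcal E(\zeta I-\mathcal E)^{-1}]$, and apply Lemma 1 with $y$ a column of $\mathcal E$. For every $t\in(0,1)$ with $a\cosh(t\kappa)\le1-a+\omega$,
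$$\|\hat u\|_\infty\le C\epsilon+\frac{C\epsilon}{t(1-t)}\big(e^L\sqrt{\bar\omega}\big)^{1-t}.$$
If $a+b=1$, take $t=1-1/L$. If $a+b>1$, take $t=\gamma+c_0\bar\omega$ with $c_0=\min((1-\gamma)/2,1/(b\kappa))$. This is admissible because the derivative of $a\cosh(t\kappa)$ on $[0,1]$ is at most $b\kappa$. Since $\bar\omega^{-c_0\bar\omega/2}$ is bounded,
$$\big(e^L\sqrt{\bar\omega}\big)^{1-t}\le Ce^{(1-\gamma)L}\,\bar\omega^{(1-\gamma)/2}e^{-c_0\bar\omega L}\le C\big(e^L/\sqrt L\big)^{1-\gamma}.$$
This proves the upper bounds.

*Lower bounds.* First let $r=1$. Define the integers
$$K=\big\lceil\delta^{-1}\max\big(1,(\cosh\kappa-1)^{-1}\big)\big\rceil,\qquad w_j=\lceil Ke^{\kappa j}\rceil+K.$$
For $j\ge0$ we have $w_j\asymp e^{\kappa j}/\delta$ and
$$w_{j-1}+w_{j+1}\le2Ke^{\kappa j}\cosh\kappa+2K+2\le2w_j\cosh\kappa.\tag{P.7}$$
Let $k$ be the largest integer for which $\omega:=\epsilon^2\sum_{j=1}^kw_j^2\le1/L$. For large $L$,
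$$e^{\kappa k}\asymp e^L/\sqrt L,\qquad k\asymp L.\tag{P.8}$$

Partition the coordinates into sets $I_0,\dots,I_k,I_*$ of sizes $w_0^2,\dots,w_k^2,\lceil\epsilon^{-2}\rceil$. Let $\xi_0,\dots,\xi_k,\xi_*$ be their indicator vectors, normalized to unit length. Set $Y=uu^T$, where
$$u=\epsilon\sum_{j=1}^kw_j\xi_j+\sqrt{1-\omega}\,\xi_*,\qquad\mathcal E=\frac a2\sum_{j=0}^{k-1}(\xi_j\xi_{j+1}^T+\xi_{j+1}\xi_j^T)-a\,\xi_*\xi_*^T.$$
Then $\|u\|=1$, $\|u\|_\infty\le\epsilon$ and $\|\mathcal E\|=a$. A row of $\mathcal E$ indexed by $I_j$ has Euclidean norm at most $a/w_j\le\delta$. By (P.7), its absolute sum is at most $a(w_{j-1}+w_{j+1})/(2w_j)\le b$. A row indexed by $I_*$ has Euclidean norm at most $\epsilon$ and absolute sum $a$. So (6) holds.

The leading eigenpair $(\zeta,\hat u)$ of $Y+\mathcal E$ satisfies $\zeta\ge1-a$ and
$$\hat u=(u^T\hat u)(\zeta I-\mathcal E)^{-1}u,\qquad|u^T\hat u|=\|(\zeta I-\mathcal E)\hat u\|\ge1-2a.$$
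Consequently,
$$1=u^T(\zeta I-\mathcal E)^{-1}u\le\frac1{\zeta+a}+\frac{\omega}{1-2a},$$
and $\zeta\le1-a+C/L$. Writing $\zeta=a\cosh\eta$, we get $\gamma\kappa\le\eta\le\gamma\kappa+C/L$. Solving the three-term recurrence on the span of $\xi_0,\dots,\xi_k$, and using $k\le CL$, gives
$$\xi_0^T(\zeta I-\mathcal E)^{-1}\xi_j=\frac{2\sinh((k+1-j)\eta)}{a\sinh((k+2)\eta)}\ge c\,e^{-\gamma\kappa j},\qquad 0\le j\le k.$$
Hence, for $i\in I_0$,
$$u_i=0,\qquad|\hat u_i|=\frac{|\xi_0^T\hat u|}{w_0}\ge c\,\epsilon\sum_{j=1}^ke^{(1-\gamma)\kappa j}.$$
By (P.8), the right side has the order stated in (7) in all three cases.

For $r>1$, take the direct sum with a noiseless block of rank $r-1$ that has nonzero eigenvalues equal to 2 and sufficiently incoherent eigenvectors. Row $i$ of $U$ is zero, so the lower bound holds for every alignment matrix. ∎

### B. Proof of the statement in Section III

**Proof of Theorem 3.** Scale so that $d_r=1$, and let $\widehat U\widehat D\widehat V^T$ be the rank-$r$ truncation of the SVD of $\widehat X$. As in the proof of Theorem 1,
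$$G=\Xi\widehat V\widehat D^{-1}=\widehat U-UM,\qquad G'=\Xi^T\widehat U\widehat D^{-1}=\widehat V-VM',$$
with $\|M\|,\|M'\|\le2$ and $\|M-W_U\|\le4\widetilde\Delta_0$. Therefore
$$\|\widehat U-UW_U\|_{2,\infty}\le4\widetilde\Delta_0\epsilon_U+4\widetilde\Delta_V+2\|\Xi G'\|_{2,\infty}.$$
Stacking the $k$-th columns of $G$ and $G'$ shows that $(\Xi G')(i,k)=y^T(\hat d_kI-\mathcal E)^{-1}x$, where
$$\mathcal E=\begin{pmatrix}0&\Xi\\\Xi^T&0\end{pmatrix},\qquad x=\begin{pmatrix}\Xi VM'(:,k)\\\Xi^TUM(:,k)\end{pmatrix},\qquad y=\begin{pmatrix}0\\\Xi(i,:)^T\end{pmatrix}.$$

Suppose first that $b/\widetilde\Delta_{1,\infty}=w_2/w_1$ for positive integers $w_1,w_2$. Let $J$ be the isometry that repeats each of the first $n$ coordinates $w_1^2$ times and divides it by $w_1$, and treats the last $m$ coordinates in the same way with $w_2$. Replacing $\mathcal E,x,y$ by $J\mathcal EJ^T,Jx,Jy$ does not change the bilinear form or the spectral norm. Moreover,
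$$\|J\mathcal EJ^T\|_{1,\infty}=b,\quad\|Jy\|_1\|Jx\|_\infty\le2(b\widetilde\Delta_V+\widetilde\Delta_{1,\infty}\widetilde\Delta_U),\quad\|Jy\|\|Jx\|\le3\widetilde\Delta_0\widetilde\Delta_{2,\infty}.$$
Lemma 1 now gives the result. If the ratio is irrational, fix $t'<t$, pass to the limit along rational approximations of the ratio, and then let $t'\uparrow t$. ∎

### C. Proofs of statements in Section IV

In a sparse network the row sums of $|A-P|$ are close to $2d$, so a direct use of Theorem 1 would spoil the constant in the exponent. We work with the row sums of $A$ instead. Here the relative spectral norm is so small that a termwise estimate of the Neumann series loses only a constant factor.

**Lemma 2.** *Fix $K\ge1$. Let $A_0$ be symmetric with $\|A_0\|_{1,\infty}\le d(1+K/\ell)$. Suppose that $r$ of its eigenvalues have modulus at least $\theta d-K\sqrt d$, that their eigenvectors $U$ satisfy $\epsilon_U\le K/\sqrt n$, and that the other eigenvalues have modulus at most $K\sqrt d$. If $F$ is symmetric, $\|F\|_{1,\infty}\le s$ and $1\le s\le c\bar s$, then the $r$ leading eigenvectors $\widehat U$ of $A_0+F$ satisfy (9).*

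**Proof.** The inequality $\bar s\ge1/c$ forces $d\ge1/c$ and $\ell\le\log d/\log(1/\theta)$. Hence, for small $c$, the integer $N=\lceil\log n/\log(d/K^2)\rceil$ satisfies
$$N\le\ell+C,\qquad\sqrt n\,(K\sqrt d)^N\le d^N.$$
The $r$ leading eigenvalues of $A_0+F$ have modulus at least $\mu=\theta d-K\sqrt d-s$. Both $N/\sqrt d$ and $Ns/d\le c(\ell+C)\theta^\ell$ can be made arbitrarily small by decreasing $c$. We may therefore assume that $\mu\ge2K\sqrt d$ and $\mu^{j+1}\ge(\theta d)^{j+1}/2$ for $j\le N$.

Put $\Pi=UU^T$ and $G=(I-\Pi)\widehat U$. Then $G\widehat\Lambda=A_0G+(I-\Pi)F\widehat U$, so
$$G=\sum_{j\ge0}A_0^j(I-\Pi)F\widehat U\widehat\Lambda^{-j-1},\qquad\|G\|\le2s/\mu.$$
Since $\|\Pi\|_{1,\infty}\le K^2$, we have $\|A_0^j(I-\Pi)\|_{1,\infty}\le Cd^j$ for $j\le N$. For $j>N$, the same norm is at most $\sqrt n(K\sqrt d)^j\le d^N(\mu/2)^{j-N}$. Summing the two geometric series gives
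$$\|G\|_{2,\infty}\le\frac{Cs}{d\,\theta^N}\|\widehat U\|_{2,\infty}\le\frac{Cs}{\bar s}\big(\epsilon_U+\|G\|_{2,\infty}\big).$$
For small $c$, the last term is absorbed into the left side. Finally, $\widehat U-UW_U=G+U(U^T\widehat U-W_U)$, and (3) gives (9). ∎

**Proof of Proposition 1.** Let $\mathcal E=A-P$. The projection $\Pi=UU^T$ averages over communities, so all entries of $\mathcal E\Pi$ and $\Pi\mathcal E\Pi$ have modulus at most $Ks/n$. Put
$$F=\Pi\mathcal E+\mathcal E\Pi-\Pi\mathcal E\Pi,\qquad A_0=A-F=P+(I-\Pi)\mathcal E(I-\Pi).$$
Then $\|F\|_{1,\infty}\le3Ks$. Since $A$ is nonnegative and $r\le K$, we also have $\|A\|_{1,\infty}\le d+Ks$. For small $c$, this gives $\|A_0\|_{1,\infty}\le d+4Ks\le d(1+1/\ell)$. The spectral conditions of Lemma 2 follow from the formula for $A_0$, and $\epsilon_U\le\sqrt{K/n}$. Apply that lemma with $3Ks$ in place of $s$. ∎

**Proof of Theorem 4.** We use three standard facts. Under (10), with high probability and for a constant $K=K(\theta)\ge1$:

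- $\|A-P\|\le K\sqrt d$, by [16, Theorem 5.2].
- The second inequality in (8) holds with $s=K\sqrt{d\log n}$, by Bernstein's inequality.
- After alignment, the two leading eigenvectors of $A$ are within $K\sqrt{\log n/(nd)}$ of those of $P$ in the two-to-infinity norm, by [7, Theorem 4.2].

The eigenvalues $d$, $\theta d$ and $0$ are separated by gaps of order $d$. By the Davis–Kahan theorem, a perturbation of norm $o(d)$ moves each of the two leading eigenvectors by $o(1)$. With suitable signs, the alignment matrix is therefore $I+o(1)$. Thus the leading eigenpairs $(\lambda_1,u_1)$ and $(\lambda_2,u_2)$ of $A$ satisfy
$$\begin{aligned}\lambda_1&=d+O(\sqrt d),&\quad\|\sqrt n\,u_1-\mathbf 1\|_\infty&=o(1),\\ \lambda_2&=\theta d+O(\sqrt d),&\quad\|\sqrt n\,u_2-z\|_\infty&=o(1),\end{aligned}\tag{P.9}$$
and the other eigenvalues have modulus at most $K\sqrt d$.

*Part (a).* If $c\bar s<1$, no edge is changed and (P.9) suffices. Otherwise $\ell\le C\log d$, so the maximal degree is at most $d+2K\sqrt{d\,\ell\log d}\le d(1+1/\ell)$. Apply Lemma 2 with $A_0=A$ and $s=c\bar s=o(d)$. For small $c$, the second eigenvector $\hat u$ of any modified graph satisfies $\|\sqrt n\,\hat u-z\|_\infty\le Cc+o(1)<1$, up to its sign.

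*Part (b), Step 1: the added edges.* Put
$$k=\min\Big(\lfloor\ell\rfloor-2,\ \Big\lceil\frac{\log(5d)}{\log(1/\theta)}\Big\rceil\Big),\qquad s=\lceil5d\theta^k\rceil.$$
Then $s\le\lceil5\theta^{-3}\bar s\rceil$, and
$$k\to\infty,\qquad k=O(\log d),\qquad d^k\le n/d^2,\qquad k(s+\sqrt d)/d\to0.\tag{P.10}$$

Fix a node $i_0$ with $z_{i_0}=-1$, and explore the graph by breadth-first search from it. Let $n_j^\pm$ be the number of nodes with label $\pm1$ at distance $j$. Given the first $j$ levels, $n_{j+1}^\pm$ is binomial. Suppose that $j<k$ and $1\le n_i^++n_i^-\le2d^i$ for all $i\le j$. Then the conditional mean of $n_{j+1}^\pm$ is
$$(1+O(1/d))\,\frac d2\big[(1+\theta)n_j^\pm+(1-\theta)n_j^\mp\big]\ge cd.$$
By Chernoff's inequality, the relative deviation from this mean exceeds $d^{-1/3}$ with probability at most $2\exp(-cd^{1/3})$. Induction over the $k=O(\log d)$ levels gives, with high probability,
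$$n_k^+=(1+o(1))\,d^k(1-\theta^k)/2=(1/2+o(1))\,d^k.$$

Split these $n_k^+$ nodes, in the order of their indices, into groups of size $s+1$, discarding at most $s$ nodes. The pairs inside a group have not been examined, so a group contains an edge between distinct nodes with probability at most $(s+1)^2d/n=o(1)$. Discard such groups as well, and let $T$ be the union of the others. By Markov's inequality, $|T|=(1/2+o(1))d^k$ with high probability.

Turn each remaining group into a clique. The adjacency matrix $F$ of the added edges is supported on $T$, where all its row sums equal $s$. The rest of the proof is deterministic.

*Step 2: the eigenvector on $T$.* Let $(\hat\lambda,\hat u)$ be the second eigenpair of $A+F$. Write $\hat u=\alpha_1u_1+\alpha_2u_2+g$ with $g\perp u_1,u_2$. Since $\|F\|=s=o(d)$, we have $|\hat\lambda-\lambda_2|\le s$ and may assume that $\alpha_2\to1$ and $\alpha_1\to0$.

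Suppose that the sign rule is perfect. Since $z^T\hat u>0$, the signs of $\hat u$ are given by $z$. Hence
$$x:=F\hat u=(\hat\lambda I-A)\hat u$$
is nonnegative and supported on $T$. Let $\hat u_T$ be the restriction of $\hat u$ to $T$. Then
$$\|g\|\le C\|x\|/d\le C(s/d)\|\hat u_T\|=o(\|\hat u_T\|).$$
Together with (P.9), this yields $\|\hat u_T-n^{-1/2}\mathbf 1_T\|=o(\sqrt{|T|/n})$. Therefore
$$\|x\|_1=s\sum_{i\in T}\hat u_i=(1/2+o(1))\,s\,d^k/\sqrt n.\tag{P.11}$$
The identities $(\hat\lambda-\lambda_j)\alpha_j=u_j^Tx$ for $j=1,2$ also give
$$\hat\lambda\ge\lambda_2,\qquad|\alpha_1|\le C\|x\|_1/(d\sqrt n).\tag{P.12}$$

*Step 3: the eigenvector at $i_0$.* Let $N=\lceil\log n/\log(\theta^2d/(4K^2))\rceil$. Then $N>k$ and $(K\sqrt d/\hat\lambda)^N\le n^{-1/2}$. Since $\ell-k\ge2$ and $k=O(\log d)$,
$$N-k\le\ell-k+1+C\ell/\log d\le C(\ell-k).$$
Iterating $\hat\lambda\hat u=A\hat u+x$ gives
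$$\hat u=\sum_{j=0}^{N-1}\hat\lambda^{-j-1}A^jx+\hat\lambda^{-N}A^N\hat u.$$
All terms of the sum are nonnegative, and $A^k(i_0,i)\ge1$ for $i\in T$. So the entry of the sum at $i_0$ is at least $H:=\hat\lambda^{-k-1}\|x\|_1$.

Consider the last term at $i_0$. The contribution of $g$ has modulus at most $n^{-1/2}$. By (P.9) and (P.12), that of $u_2$ has modulus at most $(1+o(1))n^{-1/2}$, and that of $u_1$ has modulus at most
$$C\Big(\frac{\lambda_1}{\hat\lambda}\Big)^N\frac{\|x\|_1}{dn}\le CH\Big(\frac2\theta\Big)^{N-k}d^{\,k-\ell}\le H\,(C/d)^{\ell-k}=o(H).$$
By (P.10) and (P.11),
$$\sqrt n\,H=(1+o(1))\frac{s}{2d\,\theta^{k+1}}\ge\frac52-o(1).$$
Thus $\sqrt n\,\hat u_{i_0}\ge1/2-o(1)>0$, which contradicts $z_{i_0}=-1$. ∎

**Proof of Corollary 1.** We have $\log\bar s=\log d-(\log d_*)^2/\log d$. Hence $\bar s\ge d/d_*$ when $d\ge d_*$, and $\bar s\le d/d_*$ when $d\le d_*$. Part (i) follows from Theorem 4.

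In the same way, $\bar s/\sqrt d\ge\sqrt{d/d_{**}}$ when $d\ge d_{**}$, and $\bar s\le\sqrt d$ when $d\le d_{**}$. If $d/(d_{**}\log n)\to\infty$, then $K\sqrt{d\log n}=o(\bar s)$, and Proposition 1 gives a row-wise error of $o(n^{-1/2})$. The alignment matrix is $I+o(1)$ as before, so the sign rule is perfect.

If $d\le d_{**}$, Theorem 4(b) adds at most $C\sqrt d$ edges per node to a pseudo-random network. This changes each left side in (8) by at most $C\sqrt d$. The resulting network is pseudo-random with a larger constant, and the sign rule fails on it. ∎

## References

[1] M. Pensky, "Davis-Kahan theorem in the two-to-infinity norm and its application to perfect clustering," arXiv:2411.11728.

[2] C. Davis and W. M. Kahan, "The rotation of eigenvectors by a perturbation. III," *SIAM J. Numer. Anal.*, vol. 7, 1970.

[3] J. Cape, M. Tang, and C. E. Priebe, "The two-to-infinity norm and singular subspace geometry with applications to high-dimensional statistics," *Ann. Statist.*, vol. 47, 2019.

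[4] J. Fan, W. Wang, and Y. Zhong, "An $\ell_\infty$ eigenvector perturbation bound and its application to robust covariance estimation," *J. Mach. Learn. Res.*, vol. 18, 2018.

[5] A. Damle and Y. Sun, "Uniform bounds for invariant subspace perturbations," *SIAM J. Matrix Anal. Appl.*, vol. 41, 2020.

[6] E. Abbe, J. Fan, K. Wang, and Y. Zhong, "Entrywise eigenvector analysis of random matrices with low expected rank," *Ann. Statist.*, vol. 48, 2020.

[7] Y. Chen, Y. Chi, J. Fan, and C. Ma, "Spectral methods for data science: A statistical perspective," *Found. Trends Mach. Learn.*, vol. 14, 2021.

[8] J. Eldridge, M. Belkin, and Y. Wang, "Unperturbed: spectral analysis beyond Davis-Kahan," in *Proc. Algorithmic Learning Theory*, 2018.

[9] M. Boedihardjo, S. Deng, and T. Strohmer, "A performance guarantee for spectral clustering," arXiv:2007.05627.

[10] J. M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Comm. Math. Phys.*, vol. 34, 1973.

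[11] M. Riesz, "Eine trigonometrische Interpolationsformel und einige Ungleichungen für Polynome," *Jahresber. Deutsch. Math.-Verein.*, vol. 23, 1914.

[12] S. Gouëzel, F. Mathéus, and F. Maucourant, "Sharp lower bounds for the asymptotic entropy of symmetric random walks," *Groups Geom. Dyn.*, vol. 9, 2015.

[13] U. Feige and J. Kilian, "Heuristics for semirandom graph problems," *J. Comput. System Sci.*, vol. 63, 2001.

[14] A. Moitra, W. Perry, and A. S. Wein, "How robust are reconstruction thresholds for community detection?" in *Proc. ACM Symposium on Theory of Computing*, 2016.

[15] A. Bhaskara, A. V. Jha, M. Kapralov, N. S. Manoj, D. Mazzali, and W. Wrzos-Kaminska, "On the robustness of spectral algorithms for semirandom stochastic block models," arXiv:2412.14315.

[16] J. Lei and A. Rinaldo, "Consistency of spectral clustering in stochastic block models," *Ann. Statist.*, vol. 43, 2015.
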